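# Oracle Estimation in Gaussian Graphical Models without Eigenvalue Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the estimation of a $d\times d$ inverse correlation matrix with $s$ nonzero off-diagonal entries from $n$ Gaussian observations. Sun, Tan, Liu and Zhang (2017) attain the oracle rate $\sqrt{s/n}$ when $n\gtrsim s\log d$, the edges are strong enough, the spectrum is bounded and the covariance matrix has bounded row sums. We remove the last two conditions. For every positive definite covariance matrix, a polynomial-time iteration contracts to the oracle rate in a diagonally normalized Frobenius norm, with absolute constants. We also find the exact signal threshold when $s\log d=o(n)$. The oracle rate is attained if the nonzero partial correlations exceed $\sqrt{2\log(d^2/s)/n}$ by any fixed factor larger than one. Below this level the optimal squared error is asymptotic to $2s\log(d^2/s)/n$. Finally, we extend the oracle rate to graphs with far more edges than observations, still with no bound on the condition number.

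**Keywords**: Condition number, Contraction, Gaussian graphical model, Oracle rate, Phase transition.

## 1 Introduction

Suppose that we observe $n$ independent copies of $\boldsymbol X\sim\mathcal N(\mathbf 0,\boldsymbol\Sigma^*)$ in $\mathbb R^d$. Let $\boldsymbol\Theta^*=(\boldsymbol\Sigma^*)^{-1}$, let $\mathbf C^*$ be the correlation matrix, and let $\boldsymbol\Psi^*=(\mathbf C^*)^{-1}$. The conditional independence graph joins $i$ and $j$ when the partial correlation $\rho_{ij}=-\Psi^*_{ij}/(\Psi^*_{ii}\Psi^*_{jj})^{1/2}$ is nonzero. Let $S$ be the set of ordered pairs that are joined, and suppose $|S|\le s$.

For well-conditioned models, the graphical lasso estimates $\boldsymbol\Psi^*$ with Frobenius error of order $\sqrt{s\log d/n}$ (Rothman et al., 2008). An oracle that knows $S$ does not pay the logarithm. The main theorem of Sun et al. (2017, Theorem 3.5) shows that about $\log\log d$ reweighted graphical lasso programs match this oracle when $n\gtrsim s\log d$. It assumes that $\|\boldsymbol\Sigma^*\|_\infty$ is bounded and that the eigenvalues of $\boldsymbol\Theta^*$ are bounded above and below. The error bound is proportional to $\|\boldsymbol\Psi^*\|_2^2$, and the nonzero entries must exceed a multiple of $(\|\boldsymbol\Psi^*\|_2^2+\|\boldsymbol\Sigma^*\|_\infty^2)\sqrt{\log d/n}$.

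Other oracle results rest on conditions of the same kind. They include those of Fan et al. (2014) and Loh and Wainwright (2017) for nonconvex penalized likelihood, Wang et al. (2016) for nodewise regression, and Ren et al. (2015) for single entries. The recent iteration of Arenaza et al. (2026) assumes weak coupling and an initial estimate that separates edges from nonedges.

Less is known for ill-conditioned models. Misra et al. (2020) recover any graph of maximum degree $s_{\max}$ from $O(s_{\max}\log d/\min_S\rho_{ij}^2)$ observations, in time $d^{O(s_{\max})}$. Kelner et al. (2020) give polynomial-time algorithms for attractive and walk-summable models. The closest work is that of Kelner et al. (2024), who treat $k$-sparse regression when the design, after an unknown rescaling, is well conditioned up to a term of rank $h$. Their prediction error is of order $(k^2+h)\log d/n$, which is too large to resolve edges of size $\sqrt{\log d/n}$.

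In this paper we show that the oracle rate needs no conditioning assumption. The entries of $\boldsymbol\Psi^*$ are then unbounded, so we measure each on its own scale:

$$
\|\mathbf M\|_{\mathrm N}^2=\sum_{i,j}\frac{M_{ij}^2}{\Psi^*_{ii}\Psi^*_{jj}},\qquad
\|\mathbf M\|_{\mathrm N}\le\|\mathbf M\|_{\mathrm F}\le\|\boldsymbol\Psi^*\|_{\max}\|\mathbf M\|_{\mathrm N}.\tag{1.1}
$$

Under the assumptions of Sun et al. (2017) the two norms are equivalent. We prove three results.

1. **Arbitrary covariance.** If $n\ge Cs\log d$, then for every $\boldsymbol\Sigma^*\succ0$ a polynomial-time estimator has squared error of order $(s+s_{\mathrm w}\log d)/n$. Here $s_{\mathrm w}$ counts the nonzero partial correlations below an absolute multiple of $\sqrt{\log d/n}$ (Theorem 3.4).
2. **Exact threshold.** The optimal squared error jumps from order $s/n$ to $2s\log(d^2/s)/n$ as the minimal partial correlation falls below $\sqrt{2\log(d^2/s)/n}$. The same algorithm is optimal on both sides (Theorem 3.6).
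3. **Fewer observations.** A second estimator attains the oracle rate under a sample size condition that does not involve $s$. For example, $n\ge C\|\boldsymbol\Psi^*\|_{\max}s_{\max}^2\log d$ suffices (Theorem 4.2).

We know of no earlier polynomial-time estimator that attains even the rate $\sqrt{s\log d/n}$ for all positive definite matrices when $n\asymp s\log d$.

Our estimators are not penalized likelihood estimators. We first find a small set of variables that contains the ill-conditioned part of the model. Conditioning on this set gives entrywise estimates with a second-order bias, and a contraction removes that bias. The form of the contraction inequality follows Sun et al. (2017). The phase transition is the counterpart of one that Ndaoud (2019) proved in the Gaussian sequence model, where the constant 2 goes back to Donoho et al. (1992).

Section 2 describes the method and Section 3 states its guarantees. Section 4 treats graphs with many edges, and Section 5 concludes. The proofs are in the appendices.

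**Notation**: We write $\|\cdot\|_2$, $\|\cdot\|_\infty$, $\|\cdot\|_{\mathrm F}$ and $\|\cdot\|_{\max}$ for the spectral, row-sum, Frobenius and entrywise maximum norms of a matrix. The submatrix with rows $I$ and columns $J$ is $\mathbf M_{IJ}$. We put $\bar M_{ij}=M_{ij}/(\Psi^*_{ii}\Psi^*_{jj})^{1/2}$, so that $\|\mathbf M\|_{\mathrm N}=\|\bar{\mathbf M}\|_{\mathrm F}$. The matrix $\mathbf P=(\rho_{ij})$ has zero diagonal, and $\bar{\boldsymbol\Psi}^*=\mathbf I-\mathbf P$. The neighborhood of $i$ is $N_i$. The set of nonisolated vertices is $V_0$, so $|V_0|\le s$. Sample moments are uncentered. We assume $d\ge3$ and $s\ge2$. The letters $c$ and $C$ stand for positive absolute constants whose values may change, and $C_0$ is a fixed, sufficiently large absolute constant. Asymptotic statements are for $d\to\infty$.

## 2 A Sequential Bias Correction

Let $\widehat{\mathbf C}$ be the sample correlation matrix of a batch of $m$ observations. For a set $J$ containing $i$ and $j$, where $i=j$ is allowed, define

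$$
Y_{ij}(J)=\frac{m-|J|+1}{m}\big[(\widehat{\mathbf C}_{JJ})^{-1}\big]_{ij}.\tag{2.1}
$$

By the Schur complement formula, this statistic estimates

$$
\big[(\mathbf C^*_{JJ})^{-1}\big]_{ij}=\Psi^*_{ij}-\boldsymbol\Psi^*_{iL}(\boldsymbol\Psi^*_{LL})^{-1}\boldsymbol\Psi^*_{Lj},\qquad L=J^c.\tag{2.2}
$$

Its normalized standard error is of order $m^{-1/2}$, however ill conditioned $\mathbf C^*_{JJ}$ is. For a conditioning set $A$, put

$$
Y_{ij}=Y_{ij}(A\cup\{i,j\}),\qquad B_{ij}(\mathbf Q)=\mathbf Q_{iL}(\mathbf Q_{LL})^{-1}\mathbf Q_{Lj},\quad L=(A\cup\{i,j\})^c.
$$

Then $\mathbf Y=\boldsymbol\Psi^*-\mathbf B(\boldsymbol\Psi^*)+\boldsymbol\xi$, where $\boldsymbol\xi$ is the sampling error. We shall choose $A$ so that the map $\mathbf B$ has a small Lipschitz constant near $\boldsymbol\Psi^*$.

Fix $\epsilon\in(0,1/4]$. Let $\phi_t$ be the continuous odd function that vanishes on $[0,t]$, is the identity on $[(1+\epsilon)t,\infty)$ and is linear in between. This is firm thresholding (Gao and Bruce, 1997), the proximal map of the minimax concave penalty (Zhang, 2010). Define

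$$
\Phi(\mathbf M)_{ij}=\phi_{\lambda\sqrt{Y_{ii}Y_{jj}}}(M_{ij})\quad(i\ne j),\qquad
\Phi(\mathbf M)_{ii}=1+\phi_{\lambda_0}(M_{ii}-1),
$$

where $\lambda$ is a tuning parameter and $\lambda_0=C_0(n^{-1/2}+n^{-1}\log d)$.

With $R=\lceil\log_2d\rceil$, set aside disjoint pilot batches $0,1,\dots,R$ of sizes

$$
m_0=\Big\lfloor\frac{\epsilon n}4\Big\rfloor,\qquad m_r=\Big\lfloor\frac{\epsilon n}4\Big(2^{r-R}+\frac1R\Big)\Big\rfloor\quad(1\le r\le R).
$$

The remaining $m\ge(1-\epsilon)n$ observations form the main batch. Let $t_r=C_0\sqrt{\log d/m_r}$.

**Algorithm 1** Conditioning followed by sequential bias correction.

**Input**: The observations, $\epsilon$ and $\lambda$.

**Step 1**: Start from $A=\varnothing$. While some pair $i\ne j$ outside $A$ has absolute sample partial correlation given $\boldsymbol X_A$ larger than $t_0$ in batch 0, add the lexicographically first such pair to $A$.

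**Step 2**: For $r=1,\dots,R$, use batch $r$ to compute the sample partial correlation of each $i\in A$ and $j\notin A$ given $\boldsymbol X_{A\setminus\{i\}}$. Add to $A$, all at once, the vertices $j$ for which one of these exceeds $t_r$ in absolute value.

**Step 3**: Compute $\mathbf Y$ from the main batch. With $T=1+\lceil\log_2\log d\rceil$, set

$$
\widehat{\boldsymbol\Psi}^{(1)}=\Phi(\mathbf Y),\qquad
\widehat{\boldsymbol\Psi}^{(\ell)}=\Phi\big(\mathbf Y+\mathbf B(\widehat{\boldsymbol\Psi}^{(\ell-1)})\big),\quad 2\le\ell\le T.
$$

If a required inverse does not exist, the algorithm returns $\mathbf I$. It uses only linear algebra and thresholding. The number of operations is a fixed polynomial in $n$ and $d$, whatever the degrees or the condition number.

## 3 Theoretical Results

### 3.1 Assumptions

**Assumption 3.1** (Sparsity)**.** The matrix $\boldsymbol\Sigma^*$ is positive definite, $|S|\le s$, and $n\ge C\epsilon^{-3}s\log d$ for a sufficiently large absolute constant $C$.

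Nothing is assumed about eigenvalues, row sums, variances, signs or degrees.

**Assumption 3.2** (Signal Strength)**.** We have $|\rho_{ij}|>3C_0\sqrt{\log d/n}$ for all $(i,j)\in S$.

Since $|\rho_{ij}|\ge|\Psi^*_{ij}|/\|\boldsymbol\Psi^*\|_2$ and $\|\boldsymbol\Psi^*\|_2\ge1$, the signal condition of Sun et al. (2017) implies this one, up to the absolute constant. We use it only in Corollary 3.5.

### 3.2 Main Theory

The first result says that the edges not contained in $A$ have little total strength.

**Proposition 3.3** (Conditioning Set)**.** Under Assumption 3.1, with probability at least $1-1/(2d)$, Steps 1 and 2 return a set $A\subseteq V_0$ such that

$$
\sum_{i\notin A}\sum_j\rho_{ij}^2\le\frac{Cs\log d}{\epsilon n}.
$$

*Proof of Proposition 3.3.* See Appendix A. □

Let $\boldsymbol\Psi^\circ=\Phi(\boldsymbol\Psi^*+\boldsymbol\xi)$ be the estimate that we would obtain if the bias were known.

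**Theorem 3.4** (Contraction without Eigenvalue Conditions)**.** Take $\epsilon=1/4$ and $\lambda=C_0\sqrt{\log d/n}$, and let $s_{\mathrm w}=|\{(i,j)\in S:|\rho_{ij}|\le3\lambda\}|$. Under Assumption 3.1 there is an event $\mathcal E$ of probability at least $1-1/d$ on which $\|\widehat{\boldsymbol\Psi}^{(1)}-\boldsymbol\Psi^*\|_{\mathrm N}\le C\sqrt{s\log d/n}$ and

$$
\big\|\widehat{\boldsymbol\Psi}^{(\ell)}-\boldsymbol\Psi^*\big\|_{\mathrm N}\le
\big\|\boldsymbol\Psi^\circ-\boldsymbol\Psi^*\big\|_{\mathrm N}
+\frac12\big\|\widehat{\boldsymbol\Psi}^{(\ell-1)}-\boldsymbol\Psi^*\big\|_{\mathrm N},\qquad 2\le\ell\le T.
$$

Moreover,

$$
\mathbb E\Big[\big\|\widehat{\boldsymbol\Psi}^{(T)}-\boldsymbol\Psi^*\big\|_{\mathrm N}^2\,1_{\mathcal E}\Big]\le C\,\frac{s+s_{\mathrm w}\log d}{n}.
$$

*Proof of Theorem 3.4.* See Appendix A. □

To compare with earlier bounds we return to the usual norms. Let $\widehat{\mathbf W}^2$ be the diagonal matrix of sample variances in the main batch, and let $\widetilde{\boldsymbol\Theta}=\widehat{\mathbf W}^{-1}\widehat{\boldsymbol\Psi}^{(T)}\widehat{\mathbf W}^{-1}$.

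**Corollary 3.5** (Frobenius and Spectral Norms)**.** If Assumption 3.2 is added to the conditions of Theorem 3.4, then

$$
\big\|\widehat{\boldsymbol\Psi}^{(T)}-\boldsymbol\Psi^*\big\|_{\mathrm F}=\mathcal O_{\mathbb P}\Big(\|\boldsymbol\Psi^*\|_{\max}\sqrt{\tfrac sn}\Big),\qquad
\big\|\widetilde{\boldsymbol\Theta}-\boldsymbol\Theta^*\big\|_2=\mathcal O_{\mathbb P}\Big(\|\boldsymbol\Theta^*\|_{\max}\sqrt{\tfrac{s+\log d}n}\Big).
$$

*Proof of Corollary 3.5.* See Appendix A. □

This contains the rates in Theorems 3.5 and 3.6 of Sun et al. (2017), and it replaces their factor $\|\boldsymbol\Psi^*\|_2^2$ by $\|\boldsymbol\Psi^*\|_{\max}$. For example, let the graph be one clique of size $k$, on which $\boldsymbol\Theta^*=(\mathbf I+\mathbf 1\mathbf 1^{\mathrm T})/2$. Then $\|\boldsymbol\Psi^*\|_2^2\asymp k^2$, whereas $\|\boldsymbol\Psi^*\|_{\max}\le2$. For $k\ge3$ this model is not walk-summable either.

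We next determine how much signal the oracle rate requires. Let

$$
\kappa_*=\sqrt{2\log(d^2/s)/n},
$$

and let $\mathcal G(\alpha)$ be the class of all $\boldsymbol\Sigma^*\succ0$ with $|S|\le s$ and $|\rho_{ij}|\ge\alpha\kappa_*$ on $S$.

**Theorem 3.6** (Exact Signal Threshold)**.** Suppose that $s\le d$ is even, $s\log d=o(n)$ and $\log^2d=O(n)$. Run Algorithm 1 with a fixed $\epsilon\in(0,1/4]$ and $\lambda=(1+2\epsilon)\kappa_*$.

(a) If $\alpha\ge1+5\epsilon$, then $\|\widehat{\boldsymbol\Psi}^{(T)}-\boldsymbol\Psi^*\|_{\mathrm N}^2=\mathcal O_{\mathbb P}(s/n)$, uniformly over $\mathcal G(\alpha)$.

(b) Uniformly over $\mathcal G(0)$, we have $\|\widehat{\boldsymbol\Psi}^{(T)}-\boldsymbol\Psi^*\|_{\mathrm N}^2\le\{(1+2\epsilon)^2+o_{\mathbb P}(1)\}\,s\kappa_*^2$.

(c) For fixed $\alpha\in[0,1)$ and $\gamma>0$, with the infimum taken over all estimators,

$$
\inf_{\widehat{\boldsymbol\Psi}}\sup_{\mathcal G(\alpha)}\mathbb P\Big(\|\widehat{\boldsymbol\Psi}-\boldsymbol\Psi^*\|_{\mathrm N}^2\ge(1-\gamma)s\kappa_*^2\Big)\to1.
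$$

(d) For every fixed $\alpha\ge0$ and all large $d$, $\inf_{\widehat{\boldsymbol\Psi}}\sup_{\mathcal G(\alpha)}\mathbb P(\|\widehat{\boldsymbol\Psi}-\boldsymbol\Psi^*\|_{\mathrm N}^2\ge cs/n)\ge c$.

*Proof of Theorem 3.6.* See Appendix B. □

As $\epsilon$ is arbitrary, the transition is at $\alpha=1$. The lower bounds use only matrices whose eigenvalues tend to one. Thus allowing arbitrary conditioning changes neither the threshold nor the constant below it. The restriction $s\le d$ is automatic when $d\ge n$.

## 4 Extension to Graphs with Many Edges

When $d\gg n$, the condition $n\gtrsim s\log d$ forces most vertices to be isolated. Some additional structure appears necessary to relax it. Under a low-degree conjecture, Kelner et al. (2024) show that efficient algorithms need nearly $k^2$ observations to learn certain models whose graph is a single $k$-clique, for which $s\asymp k^2$. The following assumption suffices.

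**Assumption 4.1** (Variance Inflation and Hubs)**.** There are $K\ge1$ and a vector $\boldsymbol Z$ of $h$ linear functions of $\boldsymbol X$ such that $\operatorname{Var}(X_j\mid\boldsymbol Z)\le K/\Theta^*_{jj}$ for all $j$. At most $k$ vertices have degree greater than $k$, where $k\ge1$ is an integer.

Only $k$ is used by the algorithm. Consider a batch of size $m$ with columns $\mathbf x_1,\dots,\mathbf x_d$, and write $\langle\mathbf u,\mathbf v\rangle_m=\mathbf u^{\mathrm T}\mathbf v/m$, with norm $\|\cdot\|_m$. Given a vertex $i$ and a set $H\not\ni i$, let $U=(H\cup\{i\})^c$ and $\eta=1/(8k)$. Choose $\mathbf z_j\in\mathbb R^m$, $j\in U$, to maximize $\sum_{j\in U}\tau_j$, where $\tau_j=\langle\mathbf z_j,\mathbf x_j\rangle_m$, subject to

$$
\|\mathbf z_j\|_m\le1,\qquad \langle\mathbf z_j,\mathbf x_l\rangle_m=0\ \ (l\in H),\qquad |\langle\mathbf z_j,\mathbf x_l\rangle_m|\le\eta\tau_l\ \ (l\in U\setminus\{j\}).\tag{4.1}
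$$

This convex program does not involve $\mathbf x_i$, and we take its solution of least norm. Put $y_j=\langle\mathbf z_j,\mathbf x_i\rangle_m$ and $M_{jl}=\langle\mathbf z_j,\mathbf x_l\rangle_m/\tau_l$, and solve the linear program

$$
\widehat{\boldsymbol\gamma}\in\operatorname*{argmin}_{\boldsymbol\gamma\in\mathbb R^U}\ \|\mathbf y-\mathbf M\boldsymbol\gamma\|_\infty+2\eta\|\boldsymbol\gamma\|_1.\tag{4.2}
$$

The $\mathbf z_j$ are score vectors in the sense of Zhang and Zhang (2014) and Javanmard and Montanari (2014). Choosing the scales $\tau_l$ jointly with them is a dual form of the rescaling idea of Kelner et al. (2024). Program (4.2) is a version of the Dantzig selector (Candès and Tao, 2007), which we analyze by coherence as in Lounici (2008). Screening and then cleaning on fresh data is due to Wasserman and Roeder (2009).

**Algorithm 2** Two rounds of screening and cleaning.

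**Input**: The integer $k$ and four batches of size $m=\lfloor n/4\rfloor$.

**Step 1**: For each $i$, take $H=\varnothing$ and solve (4.1) and (4.2) on the first batch. Let $D$ be the union of $H$ and the indices of the $k$ largest $|\widehat\gamma_j|$. Let $\widehat N_i^{(1)}$ consist of the $j\in D$ whose absolute sample partial correlation with $i$ given $\boldsymbol X_{D\setminus\{j\}}$ exceeds $C_0\sqrt{\log d/m}$ in the second batch. If a quantity is undefined, take the empty set.

**Step 2**: Repeat Step 1 on the other two batches with $H=\{j:i\in\widehat N_j^{(1)}\}$, and call the result $\widehat N_i$.

**Step 3**: If $i=j$, or if $j\in\widehat N_i$ and $i\in\widehat N_j$, set $\widehat\Psi_{ij}=Y_{ij}(\{i,j\}\cup\widehat N_i\cup\widehat N_j)$, computed from all $n$ observations. Set the other entries to zero.

**Theorem 4.2.** Under Assumption 4.1, suppose that, for a sufficiently large absolute constant $C$,

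$$
n\ge C(h+s_{\max}+Kk^2\log d),\qquad\min_{(i,j)\in S}|\rho_{ij}|\ge C\sqrt{\log d/n}.
$$

Then there is an event $\mathcal E$ of probability at least $1-1/d$ on which $\widehat N_i=N_i$ for all $i$, and

$$
\mathbb E\big[\|\widehat{\boldsymbol\Psi}-\boldsymbol\Psi^*\|_{\mathrm N}^2\,1_{\mathcal E}\big]\le Cs/n.
$$

*Proof of Theorem 4.2.* See Appendix C. □

Every model satisfies Assumption 4.1 with $\boldsymbol Z=\boldsymbol X_{V_0}$, $h\le s$, $K=1$ and $k=\lceil\sqrt s\rceil$. So the required sample size is never more than a multiple of $s\log d$. Every model also satisfies it with $h=0$, $K=\|\boldsymbol\Psi^*\|_{\max}$ and $k=s_{\max}\vee1$. This covers connected graphs with $d$ exponentially large in $n$, under a bound on the diagonal of $\boldsymbol\Psi^*$ alone.

## 5 Conclusion and Discussions

At the sample size $n\gtrsim s\log d$, the oracle rate is attainable in polynomial time for every Gaussian graphical model with strong enough edges. The signal that this requires does not depend on the conditioning, and Theorem 3.6 gives its exact level.

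Our estimates need not be positive semidefinite. For Algorithm 1 one may project onto the positive semidefinite cone in the norm (1.1) with $Y_{ii}$ in place of $\Psi^*_{ii}$. By (A.3) below, this multiplies the error by at most $1+C\sqrt{s\log d/(\epsilon n)}$.

Several questions remain. The proofs use exact Gaussian regression identities and do not cover rank-based estimators for semiparametric models. We have not determined the exact threshold in the setting of Section 4. Finally, for well-conditioned models with many vertices of degree above $\sqrt n$, nodewise regression can need fewer observations than Theorem 4.2 does.

# Supplementary Material

Rescaling the coordinates of $\boldsymbol X$ changes neither $\boldsymbol\Psi^*$ nor Algorithm 1. The same holds for Algorithm 2, as noted in Appendix C. We therefore assume in all upper bounds that

$$
\boldsymbol\Theta^*=\mathbf I-\mathbf P,\qquad\text{so that}\quad\Sigma^*_{ii}=\Psi^*_{ii}.
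$$

The conditional variance of a coordinate given any set of other coordinates is then at least one. Hence all entries of every matrix $(\boldsymbol\Sigma^*_{JJ})^{-1}$ are at most one in absolute value. We write

$$
\theta=\sqrt{\log d/n},\qquad\delta=\sqrt{s\log d/(\epsilon n)}.
$$

Assumption 3.1 says that $\delta\le c\epsilon$, where $c$ is chosen small after $C_0$ has been fixed.

## A Rate of Convergence in the Normalized Frobenius Norm

### A.1 Proofs of Proposition 3.3, Theorem 3.4 and Corollary 3.5

*Proof of Proposition 3.3.* By Assumption 3.1, every pilot batch has at least $2s+4$ observations. The constants are chosen so that the exceptional events below have total probability at most $1/(2d)$.

*Step 1 selects no isolated vertex.* Run Step 1 on the columns in $V_0$ only. This run visits at most $d$ sets, all of which are functions of those columns. If $j\notin V_0$, then column $j$ is a standard Gaussian vector independent of all other columns. Given the other columns, its sample partial correlation with any column $i$, given any visited set, has the null distribution of Lemma D.1, by rotation invariance. A union bound over at most $d^3$ choices shows that none of these exceeds $t_0$ in absolute value. The actual run then coincides with the restricted one.

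*Step 1 leaves a nearly independent remainder.* Fix a deterministic $A\subseteq V_0$ and let $U=V_0\setminus A$. The conditional covariance of $\boldsymbol X_U$ given $\boldsymbol X_A$ is $\mathbf G=(\mathbf I-\mathbf P_{UU})^{-1}$. Its inverse correlation matrix $\mathbf H$ has entries $H_{ij}=(\mathbf G^{-1})_{ij}\sqrt{G_{ii}G_{jj}}$. Put

$$
D=\langle\mathbf P_{UU},\mathbf G\rangle=\operatorname{tr}\mathbf G-|U|,\qquad v=\sqrt{D(D+2)}.
$$

We have $\operatorname{tr}\mathbf G^{-1}=\operatorname{tr}\mathbf H^{-1}=|U|$ and $\operatorname{tr}\mathbf H=\operatorname{tr}\mathbf G$. So the eigenvalues $\mu_l$ of each of $\mathbf G$, $\mathbf G^{-1}$ and $\mathbf H$ satisfy

$$
\sum_l\frac{(\mu_l-1)^2}{\mu_l}=\sum_l(\mu_l+\mu_l^{-1}-2)=D.
$$

In particular $D\ge0$ and $\mu_l\le D+2$. Therefore

$$
\max\big\{\|\mathbf G-\mathbf I\|_{\mathrm F},\ \|\mathbf P_{UU}\|_{\mathrm F},\ \|\mathbf H-\mathbf I\|_{\mathrm F}\big\}\le v.\tag{A.1}
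$$

In batch 0, regress the columns in $U$ on those in $A$. Let $\widehat{\mathbf G}$ be the Gram matrix of the residuals divided by $\nu=m_0-|A|$. It is distributed as the sample covariance of $\nu$ draws from $\mathcal N(\mathbf 0,\mathbf G)$. Thus $\langle\mathbf P_{UU},\widehat{\mathbf G}\rangle$ is a weighted sum of independent $\chi^2_\nu/\nu$ variables, and the weights are the eigenvalues of $\mathbf G^{1/2}\mathbf P_{UU}\mathbf G^{1/2}=\mathbf G-\mathbf I$. By Bernstein's inequality and (A.1), for $x\le\nu$ it is at least $D-Cv\sqrt{x/\nu}$ with probability at least $1-e^{-x}$.

Take $x=s+5\log d$ and a union bound over the at most $2^s$ sets $A$. Together with chi-square tail bounds this gives, simultaneously for all $A\subseteq V_0$,

$$
\langle\mathbf P_{UU},\widehat{\mathbf G}\rangle\ge D-C\delta v,\qquad\widehat G_{ii}\le2G_{ii}\quad(i\in U).
$$

At the set where Step 1 stops, $|\widehat G_{ij}|\le2t_0\sqrt{G_{ii}G_{jj}}$ for $i\ne j$. Since $\mathbf H$ has at most $s$ nonzero off-diagonal entries,

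$$
\langle\mathbf P_{UU},\widehat{\mathbf G}\rangle\le2t_0\sum_{i\ne j}|H_{ij}|\le2t_0\sqrt s\,v\le C\delta v.
$$

Hence $D\le C\delta v$, which gives $D\le C\delta^2(D+2)$. As $\delta$ is small, $D\le C\delta^2$ and $v\le C\delta$. Let $A_0$ be the output of Step 1 and $U_0=A_0^c$. By (A.1),

$$
b:=\|\mathbf P_{U_0U_0}\|_{\mathrm F}\le C\delta\le1/4.\tag{A.2}
$$

*Step 2 controls the edges that leave $A$.* Let $A_r$ be the set after round $r$, let $U_r=A_r^c$, and let $x_r=\|\mathbf P_{A_rU_r}\|_{\mathrm F}$. Batch $r$ is independent of $A_{r-1}$. By Lemma D.1 and induction on $r$, we may assume that each sample partial correlation in round $r$ is within $t_r$ of its population value. In particular no isolated vertex is added.

Take $i\in A_{r-1}$ and $j\in U_r$, and let $J=A_{r-1}\cup\{j\}$ and $L=J^c\subseteq U_0$. Since $j$ was not added, the population partial correlation of $i$ and $j$ given the rest of $J$ is at most $2t_r$ in absolute value. The diagonal entries of $(\boldsymbol\Sigma^*_{JJ})^{-1}$ are at most one, so the Schur complement formula gives

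$$
\big|\rho_{ij}+\mathbf P_{iL}(\mathbf I-\mathbf P_{LL})^{-1}\mathbf P_{Lj}\big|=\big|[(\boldsymbol\Sigma^*_{JJ})^{-1}]_{ij}\big|\le2t_r.
$$

By (A.2) it follows that $|\rho_{ij}|\le2t_r+2\|\mathbf P_{iU_{r-1}}\|_2\|\mathbf P_{jU_{r-1}}\|_2$. Take the Euclidean norm over those pairs $(i,j)$ that lie in $S$. The rows in $A_r\setminus A_{r-1}$ add at most $b$, so

$$
x_r\le2t_r\sqrt s+b+2b\,x_{r-1}.
$$

Here $t_r\sqrt s\le C2^{(R-r)/2}\delta$, $2b\le1/2$ and $x_0\le d\le2^R$. Iterating,

$$
x_R\le C\delta\sum_{r=1}^R2^{-(R-r)/2}+2b\,2^{-(R-1)}d\le C\delta.
$$

The sum in the proposition is at most $x_R^2+b^2\le C\delta^2$. □

*Proof of Theorem 3.4.* We begin with bounds that hold for all $\epsilon$ and $\lambda$. Let $\mathcal E$ be the intersection of the event in Proposition 3.3 and the event in Lemma D.2. The lemma is applied conditionally on the pilot batches, with $J_{ij}=A\cup\{i,j\}$. Then $\mathbb P(\mathcal E)\ge1-1/d$.

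Let $\beta=C\delta$ be the square root of the bound in Proposition 3.3. By Assumption 3.1, $\beta\le\epsilon/48$. Put $\lambda_{ij}=\lambda(\bar Y_{ii}\bar Y_{jj})^{1/2}$. On $\mathcal E$, Lemmas A.1 and D.2(a) give

$$
|\bar Y_{ii}-1|\le2\beta^2+C\theta\le C\delta,\qquad|\lambda_{ij}/\lambda-1|\le C\delta.\tag{A.3}
$$

Write $e_{ij}=|\bar\Psi^\circ_{ij}-\bar\Psi^*_{ij}|$ and $e^\circ=\|\boldsymbol\Psi^\circ-\boldsymbol\Psi^*\|_{\mathrm N}$. Lemma D.2(c) and the choice of $\lambda_0$ give $e_{ii}=0$ for $i\notin V_0$. For the other entries we use $|\phi_t(x)|\le|x|1\{|x|>t\}$ and $|\phi_t(x)-x|\le t\,1\{|x|\le(1+\epsilon)t\}$. These yield

$$
\begin{aligned}
e_{ij}&\le|\bar\xi_{ij}|\,1\{|\bar\xi_{ij}|>\lambda_{ij}\}, &&i\ne j,\ (i,j)\notin S,\\
e_{ij}&\le|\bar\xi_{ij}|+\lambda_{ij}\,1\{|\rho_{ij}|\le(1+\epsilon)\lambda_{ij}+|\bar\xi_{ij}|\}, &&(i,j)\in S,\\
e_{ii}&\le|\bar\xi_{ii}|+\lambda_0\,1\{1-1/\Psi^*_{ii}\le2\lambda_0+|\bar\xi_{ii}|\}, &&i\in V_0.
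\end{aligned}\tag{A.4}
$$

Now take $\epsilon=1/4$ and $\lambda=C_0\theta$. On $\mathcal E$ we have $|\bar\xi_{ij}|\le\lambda/2\le\lambda_{ij}\le2\lambda$. The first line of (A.4) therefore vanishes. The indicator in the second line vanishes unless $|\rho_{ij}|\le3\lambda$.

Consider the third line. If $\log d\le\sqrt n$, then $\lambda_0\le C/\sqrt n$. Otherwise $\lambda_0\le2\lambda^2\le\lambda$. In that case, suppose that $i$ has an edge with $|\rho_{ij}|>3\lambda$. A squared multiple correlation is at least each squared partial correlation, so $1-1/\Psi^*_{ii}\ge\rho_{ij}^2\ge4\lambda_0$. The indicator then forces $|\bar\xi_{ii}|\ge\lambda_0$, and hence $e_{ii}\le2|\bar\xi_{ii}|$. At most $s_{\mathrm w}$ vertices of $V_0$ have no such edge. In both cases, on $\mathcal E$,

$$
(e^\circ)^2\le C\Big(\sum_{(i,j)\in S}\bar\xi_{ij}^2+\sum_{i\in V_0}\bar\xi_{ii}^2+\frac sn+s_{\mathrm w}\lambda^2\Big).
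$$

By Lemma D.2(a), $e^\circ\le C\theta\sqrt s\le\epsilon/32$ on $\mathcal E$, and $\mathbb E[(e^\circ)^21_{\mathcal E}]\le C(s+s_{\mathrm w}\log d)/n$. All the claims now follow from Lemma A.2, because

$$
2^{-T}\beta\le\beta/\log d\le C\sqrt{s/(\epsilon n)}.\tag{A.5}
$$

□

*Proof of Corollary 3.5.* Here $s_{\mathrm w}=0$, so the first claim follows from (1.1). Let $\mathbf w$ be diagonal with entries $w_i=(\widehat\Sigma_{ii}/\Sigma^*_{ii})^{1/2}$, and let $\boldsymbol\Delta=\widehat{\boldsymbol\Psi}^{(T)}-\boldsymbol\Psi^*$. In our normalization,

$$
\widetilde{\boldsymbol\Theta}-\boldsymbol\Theta^*=\mathbf w^{-1}\bar{\boldsymbol\Delta}\mathbf w^{-1}-(\mathbf w^{-1}\mathbf P\mathbf w^{-1}-\mathbf P)+(\mathbf w^{-2}-\mathbf I).
$$

We have $\max_i|w_i-1|=\mathcal O_{\mathbb P}(\theta)$ and $\mathbb E(w_i-1)^2\le C/n$, and $\min_iw_i\ge1/2$ with probability tending to one. The matrix $\mathbf P$ has at most $s$ nonzero entries, each bounded by one. So the first two terms have Frobenius norm $\mathcal O_{\mathbb P}(\sqrt{s/n})$, and the third has spectral norm $\mathcal O_{\mathbb P}(\theta)$. Undoing the normalization multiplies the spectral norm by at most $\|\boldsymbol\Theta^*\|_{\max}$. □

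### A.2 Technical Lemmas

In both lemmas, $A$ is any set with $\sum_{i\notin A}\sum_j\rho_{ij}^2\le\beta^2$.

**Lemma A.1** (Bias Map)**.** Let $\mathbf Q$ be symmetric, let $e=\|\mathbf Q-\boldsymbol\Psi^*\|_{\mathrm N}$, and suppose $\beta+e\le1/2$. Then $\mathbf B(\mathbf Q)$ is well defined, and

$$
\|\mathbf B(\boldsymbol\Psi^*)\|_{\mathrm N}\le2\beta^2,\qquad\|\mathbf B(\mathbf Q)-\mathbf B(\boldsymbol\Psi^*)\|_{\mathrm N}\le(6\beta+2e)\,e.
$$

*Proof of Lemma A.1.* The map $\mathbf B$ commutes with diagonal rescaling, so we work with $\bar{\mathbf Q}=\boldsymbol\Theta^*+\boldsymbol\Delta$, where $\|\boldsymbol\Delta\|_{\mathrm F}=e$. Let $u_i=\|\mathbf P_{iA^c}\|_2$, so that $\sum_iu_i^2\le\beta^2$. Let $v_i$ be the norm of row $i$ of $\boldsymbol\Delta$.

For $L\subseteq A^c$, both $\boldsymbol\Theta^*_{LL}$ and $\bar{\mathbf Q}_{LL}$ are within $1/2$ of $\mathbf I$ in spectral norm, so their inverses have norm at most 2. For $L=(A\cup\{i,j\})^c$ we have $\boldsymbol\Theta^*_{iL}=-\mathbf P_{iL}$. Hence $|B_{ij}(\boldsymbol\Theta^*)|\le2u_iu_j$, which is the first claim. Next,

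$$
B_{ij}(\bar{\mathbf Q})-B_{ij}(\boldsymbol\Theta^*)=\boldsymbol\Delta_{iL}\bar{\mathbf Q}_{LL}^{-1}\bar{\mathbf Q}_{Lj}+\boldsymbol\Theta^*_{iL}\bar{\mathbf Q}_{LL}^{-1}\boldsymbol\Delta_{Lj}-\boldsymbol\Theta^*_{iL}\bar{\mathbf Q}_{LL}^{-1}\boldsymbol\Delta_{LL}(\boldsymbol\Theta^*_{LL})^{-1}\boldsymbol\Theta^*_{Lj}.
$$

This is at most $2v_i(u_j+v_j)+2u_iv_j+4eu_iu_j$ in absolute value. The Frobenius norm is therefore at most $2e(\beta+e)+2\beta e+4e\beta^2\le(6\beta+2e)e$. □

**Lemma A.2** (Contraction)**.** Let $e_\ell=\|\widehat{\boldsymbol\Psi}^{(\ell)}-\boldsymbol\Psi^*\|_{\mathrm N}$. Suppose $\beta\le\epsilon/48$ and $e^\circ\le\epsilon/32$. Then all iterates are well defined, $e_\ell\le2e^\circ+2^{-\ell}\beta$ for $\ell\ge1$, and for $\ell\ge2$,

$$
e_\ell\le e^\circ+\frac2\epsilon(6\beta+2e_{\ell-1})\,e_{\ell-1}\le e^\circ+\frac12e_{\ell-1}.
$$

*Proof of Lemma A.2.* The map $\Phi$ acts entrywise with Lipschitz constant $1+1/\epsilon\le2/\epsilon$, and $\boldsymbol\Psi^\circ=\Phi(\mathbf Y+\mathbf B(\boldsymbol\Psi^*))$. By Lemma A.1,

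$$
e_1\le e^\circ+4\beta^2/\epsilon\le e^\circ+\beta/12\le\epsilon/16.
$$

If $e_{\ell-1}\le\epsilon/16$, then Lemma A.1 gives the first inequality of the statement, and $6\beta+2e_{\ell-1}\le\epsilon/4$ gives the second. Thus $e_\ell\le\epsilon/16$, and the induction continues. Finally, $e_\ell-2e^\circ\le(e_{\ell-1}-2e^\circ)/2$, which gives the bound on $e_\ell$. □

## B The Exact Signal Threshold

### B.1 Upper Bounds

*Proof of Theorem 3.6(a) and (b).* We have $\delta\to0$ and $\sqrt2\,\theta\le\kappa_*\le2\theta$. We use (A.3) and (A.4) on the event $\mathcal E$. Since $\lambda_0=O(n^{-1/2})$, the diagonal contributes $\mathcal O_{\mathbb P}(s/n)$ to $(e^\circ)^2$.

For a nonedge $(i,j)$, Lemma A.1 shows that the quantity $\Omega_{ij}$ in Lemma D.2 satisfies $|\Omega_{ij}|\le2\beta^2$. Part (b) of that lemma gives $|\bar\xi_{ij}|\le|g_{ij}|/\sqrt m+o(\kappa_*)$. Since $m\ge(1-\epsilon)n$ and $(1-\epsilon)(1+2\epsilon)^2\ge1+2\epsilon$, for large $d$ the event $|\bar\xi_{ij}|>\lambda_{ij}$ implies

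$$
g_{ij}^2\ge2(1+\epsilon)\log(d^2/s).
$$

The expected number of such pairs is at most $2d^2(s/d^2)^{1+\epsilon}\le2sd^{-\epsilon}$. Each contributes at most $C\theta^2$. So the nonedges contribute $o_{\mathbb P}(s/n)$.

For the edges, $\sum_S\bar\xi_{ij}^2=\mathcal O_{\mathbb P}(s/n)$, and $(1+\epsilon)\lambda_{ij}\le(1+4\epsilon)\kappa_*$ for large $d$. If $\alpha\ge1+5\epsilon$, the indicator in the second line of (A.4) forces $|\bar\xi_{ij}|\ge\epsilon\kappa_*$, so that $e_{ij}\le(1+2/\epsilon)|\bar\xi_{ij}|$. Then $e^\circ=\mathcal O_{\mathbb P}(\sqrt{s/n})$, and Lemma A.2 with (A.5) proves (a).

Without a signal condition, (A.4) still gives

$$
e^\circ\le(1+o(1))\lambda\sqrt s+\mathcal O_{\mathbb P}(\sqrt{s/n})=(1+2\epsilon+o_{\mathbb P}(1))\,\kappa_*\sqrt s.
$$

This tends to zero, so Lemma A.2 applies with probability tending to one. It gives $e_{T-1}\le2e^\circ+\beta=\mathcal O_{\mathbb P}(\kappa_*\sqrt s)$, and then $e_T\le e^\circ+\mathcal O_{\mathbb P}(s\kappa_*^2)$. Since $s\kappa_*^2=o(\kappa_*\sqrt s)$, this proves (b). □

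### B.2 Lower Bounds

*Proof of Theorem 3.6(c).* Choose $a\in(\alpha,1)$ and $u\in(0,1)$ with $a^2(1-u)^2>1-\gamma$, and put $\kappa=a\kappa_*$. Form $s/2$ disjoint groups of $N=\lfloor d(d-1)/s\rfloor$ unordered pairs. Draw one edge uniformly from each group, independently. Let $\boldsymbol\Theta^*$ have unit diagonal, entries $-\kappa$ on these edges, and zeros elsewhere. Then $\|\boldsymbol\Theta^*-\mathbf I\|_2\le\kappa\sqrt s\to0$. For large $d$ the model belongs to $\mathcal G(\alpha)$ and has $1\le\Psi^*_{ii}\le2$.

We may take $\widehat{\boldsymbol\Psi}$ to be symmetric. Let $\widehat E$ be the set of unordered pairs with $|\widehat\Psi_{ij}|>u\kappa$. Fix a group $G$ and condition on the edges in the other groups. Let $\mathbb P_f$ be the law of the data when the edge in $G$ is $f$, with covariance $\boldsymbol\Sigma_f$. Let $\mathbb P_0$ be the law when $G$ has no edge.

Let $\mu_1,\mu_2$ be the nonzero eigenvalues of $\kappa\boldsymbol\Sigma_f^{1/2}\mathbf E_f\boldsymbol\Sigma_f^{1/2}$, where $\mathbf E_f$ is the adjacency matrix of $f$. Uniformly, $\mu_1^2+\mu_2^2=(2+o(1))\kappa^2$. Under $\mathbb P_f$, the variable $\log(d\mathbb P_f/d\mathbb P_0)$ has mean and variance

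$$
\frac n2\sum_l\{\mu_l-\log(1+\mu_l)\}=(a^2+o(1))\log N,\qquad\frac n2\sum_l\mu_l^2=O(\log N).
$$

Fix $b\in(a^2,1)$. By Chebyshev's inequality, $\mathbb P_f(d\mathbb P_f/d\mathbb P_0>N^b)\to0$ uniformly. Changing measure to $\mathbb P_0$ gives

$$
\frac1N\sum_{f\in G}\mathbb P_f\big(f\in\widehat E,\ |\widehat E\cap G|\le\log N\big)\le o(1)+N^{b-1}\log N\to0.\tag{B.1}
$$

If $|\widehat E|>(1+4/u^2)s/2$, then $\widehat E$ contains more than $2s/u^2$ nonedges. Each adds at least $u^2\kappa^2/2$ to the squared loss, which is then at least $s\kappa^2$.

Otherwise only $O(s/\log N)$ groups contain more than $\log N$ elements of $\widehat E$. By (B.1) and Markov's inequality, $\widehat E$ then contains only $o_{\mathbb P}(s)$ true edges. Every other true edge adds at least $2(1-u)^2\kappa^2$.

In both cases the squared loss is at least $(1-\gamma)s\kappa_*^2$ with probability tending to one under the prior, uniformly over estimators. □

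*Proof of Theorem 3.6(d).* Take a fixed matching with $s/2$ edges. Give each edge, independently and with equal probabilities, the correlation $r=\alpha\kappa_*$ or $r=\alpha\kappa_*+n^{-1/2}$. The two values of $\Psi^*_{ij}=-r/(1-r^2)$ differ by at least $n^{-1/2}$, and $\Psi^*_{ii}\le2$.

The Kullback–Leibler divergence between the two laws for one edge tends to $1/2$. By Pinsker's inequality, choosing the value nearer to $\widehat\Psi_{ij}$ is wrong with probability at least $1/5$. Hence, with probability at least $1/9$, it is wrong for at least a tenth of the edges. Each such edge adds at least $c/n$ to the squared loss. □

## C Graphs with Many Edges

### C.1 Proof of Theorem 4.2

*Proof of Theorem 4.2.* Call a vertex a hub if its degree exceeds $k$. By Lemma C.1 with $H=\varnothing$, outside an event of probability $d^{-3}$, we have $\widehat N^{(1)}_j=N_j$ for every $j$ that is not a hub.

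On this event, the set $H$ used for $i$ in Step 2 contains every neighbor of $i$ that is not a hub. Any nonneighbor that it contains is a hub. There are at most $k$ hubs, so $|N_i\setminus H|\le k$ and $|H|\le s_{\max}+k$. The set $H$ is independent of the last two batches. Lemma C.1 therefore gives $\widehat N_i=N_i$ for all $i$, outside a further event of probability $d^{-3}$.

Step 3 then uses the deterministic sets $J_{ij}=\{i,j\}\cup N_i\cup N_j$, for which the bias in (2.2) vanishes. Nonedges and the diagonal entries of isolated vertices are estimated exactly. At most $2s$ entries remain. Intersecting with the event in Lemma D.2 and applying part (a) completes the proof. □

### C.2 Technical Lemma

We use Gordon's (1988) theorem in the following form. Let $\mathbf G$ be an $m\times d$ standard Gaussian matrix, let $\mathcal T$ be a subset of the unit sphere, and let $w(\mathcal T)=\mathbb E\sup_{\mathbf u\in\mathcal T}\mathbf g^{\mathrm T}\mathbf u$ with $\mathbf g\sim\mathcal N(\mathbf 0,\mathbf I)$. Then, with probability at least $1-e^{-t^2/2}$,

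$$
\inf_{\mathbf u\in\mathcal T}\|\mathbf G\mathbf u\|_2\ge\sqrt m-1-w(\mathcal T)-t.
$$

**Lemma C.1** (One Round)**.** Under the conditions of Theorem 4.2, fix $i$ and $H\not\ni i$ with $|H|\le s_{\max}+k$ and $|N_i\setminus H|\le k$. One round of screening and cleaning returns $N_i$ with probability at least $1-d^{-4}$.

*Proof of Lemma C.1.* Given two feasible families in (4.1), keep for each $j$ the vector with the larger $\tau_j$. The resulting family is feasible. Hence a solution maximizes every $\tau_j$ simultaneously. The constraints are invariant under rescaling of the columns, so the solution is too. This justifies the normalization $\boldsymbol\Theta^*=\mathbf I-\mathbf P$.

*The scales satisfy $\tau_j\ge1/2$.* Let

$$
\mathcal T=\Big\{(\boldsymbol\Sigma^*)^{1/2}\mathbf v:\ \mathbf v^{\mathrm T}\boldsymbol\Sigma^*\mathbf v=1,\ \sum_{l\notin H}|v_l|\le2/\eta\Big\},
$$

so that $w(\mathcal T)=\mathbb E\sup_{\mathbf v}\mathbf v^{\mathrm T}\boldsymbol X$. Put $\boldsymbol X'=\mathbb E(\boldsymbol X\mid\boldsymbol Z,\boldsymbol X_H)$. The variables $\mathbf v^{\mathrm T}\boldsymbol X'$ have variance at most one and lie in a Gaussian space of dimension at most $h+|H|$. The coordinates of $\boldsymbol X-\boldsymbol X'$ vanish on $H$ and have variance at most $K$ elsewhere. Thus

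$$
w(\mathcal T)\le\sqrt{h+|H|}+16k\sqrt{2K\log(2d)}.
$$

Let $\mathbf X$ be the data matrix of the screening batch. By Gordon's theorem and the sample size condition, with probability at least $1-d^{-5}$,

$$
\|\mathbf X\mathbf v\|_m+\frac\eta2\sum_{l\notin H}|v_l|\ge\frac34(\mathbf v^{\mathrm T}\boldsymbol\Sigma^*\mathbf v)^{1/2}\ge\frac34\|\mathbf v\|_\infty\qquad\text{for all }\mathbf v.
$$

Indeed, by homogeneity we may take $\mathbf v^{\mathrm T}\boldsymbol\Sigma^*\mathbf v=1$, and the first inequality is trivial if the sum exceeds $2/\eta$. The second holds because each coordinate has conditional variance one given the others.

Fix $j\in U$. Since $\eta/2\le1/16$,

$$
\inf_{\mathbf v:\,v_j=1,\,v_i=0}\ \max_{\|\mathbf z\|_m\le1}\Big\{\langle\mathbf z,\mathbf X\mathbf v\rangle_m+\frac\eta2\sum_{l\in U\setminus\{j\}}|v_l|\Big\}\ge\frac12.
$$

The expression is convex in $\mathbf v$ and affine in $\mathbf z$, and the ball is compact. By the minimax theorem, a single $\mathbf z_j$ in the ball gives this bound for all such $\mathbf v$. It must satisfy $\langle\mathbf z_j,\mathbf x_j\rangle_m\ge1/2$, be orthogonal to the columns in $H$, and have $|\langle\mathbf z_j,\mathbf x_l\rangle_m|\le\eta/2$ for $l\in U\setminus\{j\}$. These vectors form a feasible family. So the solution of (4.1) has $\tau_j\ge1/2$ for all $j$.

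*Screening keeps all neighbors.* Write $\mathbf x_i=\sum_l\rho_{il}\mathbf x_l+\mathbf g$, where $\mathbf g$ is standard Gaussian and independent of the other columns. Then

$$
\mathbf y=\mathbf M\boldsymbol\gamma^*+\boldsymbol\zeta,\qquad\gamma^*_l=\tau_l\rho_{il},\qquad\zeta_j=\langle\mathbf z_j,\mathbf g\rangle_m.
$$

Given the other columns, each $\zeta_j$ is centered Gaussian with variance at most $1/m$. So $\|\boldsymbol\zeta\|_\infty\le C\theta$ outside an event of probability $d^{-5}$.

Let $\boldsymbol\Delta=\widehat{\boldsymbol\gamma}-\boldsymbol\gamma^*$. Optimality in (4.2) gives

$$
\|\mathbf M\boldsymbol\Delta\|_\infty+2\eta(\|\widehat{\boldsymbol\gamma}\|_1-\|\boldsymbol\gamma^*\|_1)\le2\|\boldsymbol\zeta\|_\infty.
$$

Since $\|\mathbf M-\mathbf I\|_{\max}\le\eta$, the first term is at least $\|\boldsymbol\Delta\|_\infty-\eta\|\boldsymbol\Delta\|_1$. Since $\boldsymbol\gamma^*$ has at most $k$ nonzero entries, the bracket is at least $\|\boldsymbol\Delta\|_1-2k\|\boldsymbol\Delta\|_\infty$. With $4\eta k=1/2$ we obtain $\|\boldsymbol\Delta\|_\infty\le4\|\boldsymbol\zeta\|_\infty$. By the signal condition, each nonzero $|\gamma^*_l|$ exceeds $8\|\boldsymbol\zeta\|_\infty$. The support of $\boldsymbol\gamma^*$ is therefore among the $k$ largest $|\widehat\gamma_l|$, and $N_i\subseteq D$.

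*Cleaning is exact.* Let $J=D\cup\{i\}$. As $N_i\subseteq D$, row $i$ of $(\boldsymbol\Sigma^*_{JJ})^{-1}$ equals $\boldsymbol\Theta^*_{iJ}$, and all diagonal entries are at most one. The partial correlation of $i$ and $j$ given the rest of $J$ is thus zero for $j\notin N_i$. For $j\in N_i$ it is at least $|\rho_{ij}|$ in absolute value. The cleaning batch is independent of $D$, and $|D|\le s_{\max}+2k\le m/2$. By Lemma D.1, all tests are correct outside an event of probability $d^{-5}$. The three exceptional events have total probability at most $3d^{-5}\le d^{-4}$. □

## D Concentration Inequalities

**Lemma D.1** (Partial Correlations)**.** Fix $i\ne j$ and a set $I$ containing neither, with $|I|\le m/2$. Let $r$ be their partial correlation given $\boldsymbol X_I$, and let $\widehat r$ be its sample version from $m$ observations. Then $\widehat r$ is distributed as the sample correlation of $m-|I|$ Gaussian pairs with correlation $r$, and

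$$
\mathbb P(|\widehat r-r|>x)\le Ce^{-cmx^2},\qquad x\ge0.
$$

*Proof of Lemma D.1.* The first statement is classical (Anderson, 2003, Chapter 4). For small $x$, the second follows from Bernstein's inequality for the three sample moments of a standardized pair. Since $|\widehat r-r|\le2$, adjusting $c$ covers all $x$. □

**Lemma D.2** (Entrywise Sampling Error)**.** Suppose $n/2\le m\le n$ and $n\ge C\log d$. Fix sets $J_{ij}\ni i,j$ of size at most $q\le m/2$. With $J=J_{ij}$, put

$$
\Omega_{ij}=[(\boldsymbol\Sigma^*_{JJ})^{-1}]_{ij},\qquad\bar\xi_{ij}=\bar Y_{ij}(J)-\Omega_{ij}.
$$

There are standard Gaussian variables $g_{ij}$ and an event $\mathcal E_1$ of probability at least $1-d^{-2}$ with the following properties. The constants do not depend on $C_0$.

(a) We have $\mathbb E[\bar\xi_{ij}^21_{\mathcal E_1}]\le C/n$, and $|\bar\xi_{ij}|\le C\theta$ on $\mathcal E_1$.

(b) On $\mathcal E_1$, for $i\ne j$, $|\bar\xi_{ij}|\le|g_{ij}|/\sqrt m+C\theta(|\Omega_{ij}|+\theta+q/n)$.

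(c) On $\mathcal E_1$, for $i\notin V_0$, $|\bar\xi_{ii}|\le C(\sqrt{q\log d}+\log d)/n$.

*Proof of Lemma D.2.* Let $\nu=m-|J|+1$, let $\mathbf V$ be the Gram matrix of the columns in $J$, and let $w_i^2=\widehat\Sigma_{ii}/\Sigma^*_{ii}\sim\chi^2_m/m$. Then $\bar Y_{ij}(J)=\nu w_iw_j(\mathbf V^{-1})_{ij}$.

Regress column $i$ on the other columns in $J$, and let $\sigma^2\ge1$ be the population residual variance. The residual sum of squares is $\sigma^2Q_{ij}$, where $Q_{ij}\sim\chi^2_\nu$. Its reciprocal is $(\mathbf V^{-1})_{ii}$. For $j\ne i$, the fitted coefficient of column $j$ is

$$
-\frac{(\mathbf V^{-1})_{ij}}{(\mathbf V^{-1})_{ii}}=-\sigma^2\Omega_{ij}+\frac{\sigma g_{ij}}{\sigma'\sqrt{Q'_{ij}}}.
$$

Here $g_{ij}$ is standard Gaussian, $Q'_{ij}\sim\chi^2_{\nu+1}$, and $\sigma'^2=\operatorname{Var}(X_j\mid\boldsymbol X_{J\setminus\{i,j\}})\ge1$. Consequently

$$
\bar\xi_{ij}=(F_{ij}-1)\,\Omega_{ij}-\frac{F_{ij}\,g_{ij}}{\sigma\sigma'\sqrt{Q'_{ij}}},\qquad F_{ij}=\frac{\nu w_iw_j}{Q_{ij}},\tag{D.1}
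$$

where the last term is absent when $i=j$. For $i\notin V_0$ we also have $mw_i^2=Q_{ii}+Q''_i$, where $Q''_i\sim\chi^2_{|J|-1}$.

Let $\mathcal E_1$ be the event that every $|g_{ij}|\le C\sqrt{\log d}$, and that each of these chi-square variables is within $C(\sqrt{p\log d}+\log d)$ of its number $p$ of degrees of freedom. A union bound gives $\mathbb P(\mathcal E_1)\ge1-d^{-2}$. On $\mathcal E_1$,

$$
|F_{ij}-1|\le C\big(|w_i^2-1|+|w_j^2-1|+|Q_{ij}/\nu-1|\big)\le C\theta,\qquad\sqrt{m/Q'_{ij}}\le1+C(\theta+q/n).
$$

The middle expression has second moment at most $C/n$. Since $|\Omega_{ij}|\le1$, (D.1) gives (a) and (b).

For (c), $\Omega_{ii}=1$. With $p=|J|-1$,

$$
\bar\xi_{ii}=\frac{\nu(Q_{ii}+Q''_i)}{mQ_{ii}}-1=\frac1m\Big(Q''_i\frac{\nu}{Q_{ii}}-p\Big).
$$

On $\mathcal E_1$ this is at most $C(\sqrt{p\log d}+\log d+p\theta)/n$ in absolute value, and $p\theta\le\sqrt{p\log d}$. □
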